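# From local to global dimension reduction: regression functions with low-rank Hessians under strongly log-concave design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partially linear and multi-index models confine the nonlinearity of a regression function of $d$ variables to one fixed subspace of small dimension. This article shows that, for a strongly log-concave design, such a subspace exists approximately whenever the Hessian is square integrable and close in mean square to rank $m$. The range of the Hessian may vary arbitrarily from point to point, and the dimension of the subspace does not depend on $d$. If the Hessian is bounded and has rank at most $M$ on the whole space, then the gradient is within distance $\delta$, in $L^2$, of about $\delta^{-M}$ vectors. This exponent is optimal.

On a Sobolev ball, a number of observations proportional to $d$ therefore gives a risk of order $\tau+\varepsilon$. Here $\tau$ is the mean squared distance of the Hessian from rank $m$, and the factor of proportionality depends only on $m$ and $\varepsilon$. For Gaussian design, no polynomial sample size reduces the order of the term $\tau$. The estimators are not computationally efficient, and the exact rates of convergence are not determined.

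*Key words and phrases.* Partially linear model, multi-index model, Hessian rank, Poincaré inequality.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model
$$Y=f(X)+\xi,\qquad X\in\mathbb R^d, \tag{1.1}$$
where $d$ may be comparable with $n$. Samarov, Spokoiny and Vial (2003), SSV below, studied the partially linear case
$$f(x)=\theta^\top x+g(Bx), \tag{1.2}$$
in which $B$ extracts $M$ unknown coordinates. They measure the nonlinearity of the $j$th regressor by the variance of $\partial_jf(X)$. To find the nonlinear regressors they use the structural adaptation method, developed for index models by Hristache, Juditsky and Spokoiny (2001) and Hristache, Juditsky, Polzehl and Spokoiny (2001). The premise of this line of work is that regression is tractable when the nonlinearity is low-dimensional.

Model (1.2) makes two assumptions. The first is local: at each point the Hessian $\nabla^2f(x)$ has rank at most $M$. The second is global: the ranges of all these matrices lie in the same $M$-dimensional subspace. The first does not imply the second. If the functions $\chi_c$ have disjoint supports, then $\sum_c\chi_c(x_1)g_c(\nu_c^\top x)$ has a Hessian of rank at most two, although it may be nonlinear in every direction of $\mathbb R^d$.

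We ask whether the local assumption alone removes the curse of dimensionality. For strongly log-concave designs it does, even when it holds only approximately and on average, because it forces an approximate version of the global one.

Let $s_1(x)\ge s_2(x)\ge\dots$ be the singular values of $\nabla^2f(x)$, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the covariance matrix of $\nabla f(X)$. Our first result states that, for such a design and any $f\in C^2$ with square integrable Hessian,
$$\sum_{j>K}\lambda_j\;\le\;\mathbf E\sum_{j>m}s_j^2(X)+C\Big(\frac m{\log K}\Big)^{1/4}\mathbf E\sum_js_j^2(X), \tag{1.3}$$
with an absolute constant $C$. The left side bounds the squared distance of $f$ from model (1.2) with $K$ indices. The second result concerns a bounded Hessian of rank at most $M$ on all of $\mathbb R^d$. In that case the left side is at most of order $K^{-2/M}$, up to logarithms, again uniformly in $d$.

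These results have the following statistical consequences for functions in a Sobolev ball and normal errors.

- With $n$ proportional to $d$, least squares attains a risk of the order of the first term on the right of (1.3), plus any prescribed $\varepsilon$. The strongly log-concave design may be unknown.
- For Gaussian design, suppose the Schatten $p$-norm of the Hessian is bounded in mean square. If $p<2$, uniform consistency is possible exactly when $n/d\to\infty$. If $p=2$, it is impossible with $n$ polynomial in $d$.
- For Gaussian design and a bounded Hessian of rank at most $M$ everywhere, the required ratio $n/d$ is polynomial in the inverse accuracy.

The closest earlier work is of three kinds. Gradient-based dimension reduction applies the Poincaré inequality to an *averaged* outer product of derivatives; see Constantine, Dow and Wang (2014) and Zahm, Constantine, Prieur and Marzouk (2020). It needs the spectrum of that average to decay. In (1.3) the leading directions are removed before averaging.

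Directions that vary with the point have been studied for functions of the nearest-point projection onto a manifold; see Cloninger and Klock (2021), Wu and Maggioni (2024, 2026) and Kokot, Hemmady, Thiyageswaran and Meilă (2026). Under geometric and sampling assumptions, Wu and Maggioni obtain efficient algorithms, faster rates than ours, and sample sizes polynomial in $d$. Our hypotheses involve only the singular values of the Hessian.

Finally, (1.3) can be read as a rotation-invariant relative of the junta theorem of Friedgut (1998). Dimension-free index approximations are known for mixtures of ridge functions (Barron, 1993) and for norms (De, Nadimpalli, O'Donnell and Servedio, 2024). Schatten norms of the Hessian were studied as measures of complexity by Aziznejad, Campos and Unser (2023). We know of no earlier dimension-free result that passes from the pointwise spectrum of the Hessian to a global index space.

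Section 2 states the structural results. Section 3 treats estimation, and Section 4 the identification of the nonlinear component. Section 5 lists open questions. All proofs are in the Appendix.

## 2 Local and global structure

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm, and $\|u\|_2^2=\mathbf E|u(X)|^2$. The constants $c,C$ are absolute and may change from line to line. A subscript, as in $C_M$, shows the only parameter on which a constant depends.

For a matrix $A$ with singular values $s_j(A)$, put
$$T_m(A)=\sum_{j>m}s_j^2(A)=\min_{\operatorname{rank}A'\le m}|A-A'|^2 .$$
For a vector-valued function $F$, let $\Lambda_K(F)$ be the sum of all but the $K$ largest eigenvalues of the covariance matrix of $F(X)$. Equivalently,
$$\Lambda_K(F)=\min_{\Pi,\theta}\|(I-\Pi)(F-\theta)\|_2^2, \tag{2.1}$$
where $\theta$ is a vector and $\Pi$ is an orthogonal projection of rank at most $K$.

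**Assumption 1. (Design)** The vector $X$ has density $e^{-U}$, where $U(x)-|x|^2/2$ is convex and may take the value $+\infty$.

This covers the standard normal law and the truncated normal design in the simulations of SSV.

The quantity $\Lambda_K(\nabla f)$ controls the distance from model (1.2). Take the optimal pair in (2.1) and apply the Poincaré inequality to $f(x)-\theta^\top x$ conditionally on $\Pi X$. The conditional laws again satisfy Assumption 1, so there is a function $g$ with
$$\mathbf E\big\{f(X)-\theta^\top X-g(\Pi X)\big\}^2\le\Lambda_K(\nabla f). \tag{2.2}$$
This step is standard in gradient-based dimension reduction. The task is to bound $\Lambda_K(\nabla f)$ by local quantities.

### 2.2 Approximately low rank

**Theorem 2.1.** *Let Assumption 1 hold, and let $F\in C^1(\mathbb R^d,\mathbb R^l)$ have Jacobian $DF$ with $\|DF\|_2<\infty$. For all integers $m\ge1$ and $K\ge2$,*
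$$\Lambda_K(F)\le\mathbf E\,T_m(DF(X))+C\Big(\frac m{\log K}\Big)^{1/4}\|DF\|_2^2 .$$

Taking $F=\nabla f$ gives (1.3).

The proof considers observing $F(X)$ in weak Gaussian noise. If the variance of $F$ is spread over very many directions, the information in this observation is proportional to the signal-to-noise ratio. Locally, however, $m$ directions carry only a logarithmic amount of information. The logarithmic Sobolev inequality lets us compare the two.

**Remark 2.1.** The coefficient 1 of the first term cannot be lowered, as $F(x)=x$ shows for normal $X$.

The remainder cannot decay faster than $1/\log K$. To see this, let $X$ be standard normal, let $d\ge4$, and let each coordinate exceed $r$ in absolute value with probability $1/d$. Let $\chi$ be a smooth cutoff that equals 1 for $|u|\le r$ and 0 for $|u|\ge r+1/r$. Let $\psi$ be an odd bump of height 1 supported on $r+1/r\le|u|\le r+2/r$. Both can be chosen with derivatives $O(r)$.

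The map with coordinates $F_j(x)=\psi(x_j)\prod_{i\ne j}\chi(x_i)$ has a Jacobian of rank at most one. Its coordinates are uncorrelated, with variances of order $1/d$. Hence $\Lambda_{\lfloor d/2\rfloor}(F)\ge c$, while $\|DF\|_2^2\le C\log d$.

### 2.3 Exactly low rank

The last example shows that low rank does not give polynomial decay for general maps. Lipschitz gradient maps behave differently.

**Theorem 2.2.** *Let Assumption 1 hold and $M\ge1$. Let $f\in C^2(\mathbb R^d)$ satisfy*
$$\operatorname{rank}\nabla^2f(x)\le M,\qquad\|\nabla^2f(x)\|\le L\qquad\text{for all }x\in\mathbb R^d. \tag{2.3}$$
*For every $\delta\in(0,1/2]$ there are $N\le C_M\,\delta^{-M}\log^{2M+1}(1/\delta)$ vectors $p_1,\dots,p_N$ such that*
$$\mathbf E\min_j|\nabla f(X)-p_j|^2\le C_ML^2\delta^2 .$$
*In particular, $\Lambda_N(\nabla f)\le C_ML^2\delta^2$.*

**Remark 2.2.** For $f(x)=(x_1^2+\dots+x_M^2)/2$ and standard normal $X$, at least $c_M\delta^{-M}$ vectors are needed. Thus, up to logarithms, (2.3) gives the same bound as model (1.2). The rank in (2.3) need not be constant.

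The theorem rests on a return probability for the gradient, which does not involve the design.

**Proposition 2.1.** *Let $f\in C^2(\mathbb R^d)$ satisfy (2.3), and let $Z$ be standard normal. For every $x$, every $t>0$ and every $0<r\le4ML\sqrt t$,*
$$\mathbf P\big(|\nabla f(x+\sqrt tZ)-\nabla f(x)|\le r\big)\ge\frac12\Big(\frac r{4ML\sqrt t}\Big)^M .$$

## 3 Accuracy of estimation

### 3.1 Assumptions

**Assumption 2. (Errors)** The error $\xi$ in (1.1) is standard normal and independent of $X$.

Some results use the following special case of Assumption 1.

**Assumption 3. (Gaussian design)** The vector $X$ is standard normal.

We consider three classes of $C^2$ functions with $\|f\|_2\le1$.

- The class $\mathcal F(m,\tau)$, for $m\ge1$ and $0\le\tau\le1$, is defined by $\|\nabla f\|_2^2\le2$, $\|\nabla^2f\|_2\le1$ and $\mathbf E\,T_m(\nabla^2f(X))\le\tau$.
- The class $\mathcal S(p)$, for $1\le p\le2$, is defined by $\|\nabla f\|_2^2\le2$ and $\mathbf E\{\sum_js_j^p(\nabla^2f(X))\}^{2/p}\le1$.
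- The class $\mathcal R(M)$ is defined by (2.3) with $L=1$.

Under Assumption 3, the gradient bound in the first two classes follows from the other conditions. Since $s_{m+1}^p\le m^{-1}\sum_js_j^p$, we have
$$\mathcal S(p)\subseteq\mathcal F(m,m^{1-2/p}),\qquad\mathcal S(2)=\mathcal F(m,1). \tag{3.1}$$

### 3.2 The procedures

Let $[y]_b$ denote $y$ truncated to $[-b,b]$. Given a family $\mathcal G$ of functions, define $\widehat f$ as a minimizer over $g\in\mathcal G$ of
$$\sum_{i=1}^n\big([Y_i]_b-[g(X_i)]_b\big)^2 .$$
We use two families. Their parameters are chosen in the proofs.

1. For the *index estimator*, $\mathcal G$ consists of the functions $\varphi(Bx+v)$, where $B$ is any $K\times d$ matrix and $v\in\mathbb R^K$. The link $\varphi$ is constant on the cells of a fixed cubic grid on $[-R,R]^K$, vanishes outside this cube, and takes values in a fixed finite subset of $[-b,b]$.
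2. For the *net estimator*, $\mathcal G$ is a maximal subset of the class under study that is $\eta$-separated in $\|\cdot\|_2$. This estimator uses the design distribution.

### 3.3 Upper bounds

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. For every $m\ge1$ and $\varepsilon\in(0,1)$ there are a number $\alpha(m,\varepsilon)$ and an index estimator, with parameters depending only on $m$ and $\varepsilon$, such that for all $d$, all $\tau$ and all $n\ge\alpha(m,\varepsilon)\,d$,*
$$\sup_{f\in\mathcal F(m,\tau)}\mathbf E\|\widehat f-f\|_2^2\le C(\tau+\varepsilon).$$

For Gaussian design the bounds can be made explicit.

**Theorem 3.2.** *Let Assumptions 2 and 3 hold. Suitable net estimators satisfy the following bounds.*

*(i) If $n\ge3d$, then*
$$\sup_{f\in\mathcal F(m,\tau)}\mathbf E\|\widehat f-f\|_2^2\le C\tau+C\Big(\frac m{\log(n/d)}\Big)^{1/5}.$$

*(ii) If $\delta\in(0,1/2]$ and $n\ge\big(d\,\delta^{-M-2}+\delta^{-4M^2-2M-2}\big)\log^{C_M}(e/\delta)$, then*
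$$\sup_{f\in\mathcal R(M)}\mathbf E\|\widehat f-f\|_2^2\le C_M\delta^2 .$$

By (3.1), part (i) gives the rate $\{\log(n/d)\}^{-(2-p)/(10-4p)}$ on $\mathcal S(p)$.

### 3.4 Lower bounds

Let $R_n(\mathcal F)=\inf_{\widehat f}\sup_{f\in\mathcal F}\mathbf E\|\widehat f-f\|_2^2$, with the infimum over all estimators.

**Theorem 3.3.** *Let Assumptions 2 and 3 hold.*

*(i) Each of the three classes has $R_n\ge c\min(1,d/n)$.*

*(ii) If $n\le d^k$ for an integer $k\ge2$, then $R_n(\mathcal F(m,\tau))\ge c_k\tau$.*

*(iii) If $8d\le n\le d^2$, then $R_n(\mathcal S(1))\ge c/\log^2(n/d)$.*

*(iv) If $M\le d\le n$, then $R_n(\mathcal R(M))\ge c_M(d/n)^{4/(M+3)}$.*

**Remark 3.1.** For Gaussian design, fixed $m$, $n/d\to\infty$ and $n\le d^k$, the two theorems give
$$c_k\tau\le R_n(\mathcal F(m,\tau))\le C\tau+o(1).$$
So the mean squared distance of the Hessian from low rank determines the order of the limiting minimax risk at all these sample sizes. The dichotomy between $p<2$ and $p=2$ follows from (3.1). Part (iii) shows that a logarithmic rate is unavoidable on the Schatten classes.

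## 4 Identification of the nonlinear component

The net estimator belongs to the class, so it is smooth. Let $\widehat\theta$ be the mean of $\nabla\widehat f(X)$ for a new design point $X$. Let $\widehat\Pi_K$ be the projection onto $K$ leading eigenvectors of its covariance matrix.

**Theorem 4.1.** *In either case of Theorem 3.2, let $\rho$ be the stated risk bound and put $\Delta=\|\nabla\widehat f-\nabla f\|_2$. Then $\mathbf E\Delta^2\le C\sqrt\rho$, with $C_M$ in place of $C$ in case (ii). Moreover, for every $K\le d$,*
$$\|(I-\widehat\Pi_K)(\nabla f-\widehat\theta)\|_2\le\Lambda_K(\nabla f)^{1/2}+2\Delta .$$

Thus the estimated slope and index space are within $2\Delta$ of the best possible ones in the criterion (2.1).

**Remark 4.1.** Let $V_j=\operatorname{Var}\partial_jf(X)$ be the nonlinearity measures of SSV, and define $\widehat V_j$ in the same way from $\widehat f$. The triangle inequality gives $\sum_{j=1}^d(\widehat V_j^{1/2}-V_j^{1/2})^2\le\Delta^2$.

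## 5 Conclusion and outlook

For strongly log-concave designs, the global subspace in a partially linear or multi-index model need not be postulated. Up to the errors in Theorems 2.1 and 2.2, it is a consequence of local low-dimensionality.

*Exact exponents.* The best remainder in Theorem 2.1 lies between $(\log K)^{-1}$ and $(\log K)^{-1/4}$ for fixed $m$. For $\mathcal R(M)$ and large $d$, the ratio $n/d$ needed for accuracy $\delta$ lies between $\delta^{-(M+3)/2}$ and $\delta^{-M-2}$, up to logarithms. We have not closed either gap.

*Computation.* Both estimators use exhaustive search. It remains to find conditions under which an iterative method, such as structural adaptation, finds the subspace.

*Local rank conditions.* Theorem 2.1 uses the Hessian only on the support of the design. Theorem 2.2 requires (2.3) on the whole space, and we do not know how far this can be relaxed.

## 6 Appendix

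We use the following known facts.

**(F1)** Under Assumption 1, $X$ has the law of $\Psi(Z)$, where $Z$ is standard normal and $\Psi$ is 1-Lipschitz (Caffarelli, 2000). Hence $X$ inherits the Gaussian inequalities $\operatorname{Var}u\le\|\nabla u\|_2^2$ and $\operatorname{Ent}(u^2)\le2\|\nabla u\|_2^2$ (Gross, 1975).

**(F2)** If $X$ has density $e^{-U}$ and $U(x)-x^\top Ax/2$ is convex, with $A$ positive definite, then $\operatorname{Var}u\le\mathbf E\,\nabla u^\top A^{-1}\nabla u$ (Brascamp and Lieb, 1976).

**(F3)** Under Assumption 1, $\mathbf P(X\in A)\,\mathbf P(\operatorname{dist}(X,A)\ge r)\le e^{-r^2/4}$ for every Borel set $A$ (Maurey, 1991).

**(F4)** For standard normal $X$, let $u=\sum_ku_k$ be the Hermite decomposition by degree. Then
$$\|\nabla u\|_2^2=\sum_kk\|u_k\|_2^2,\qquad\|\nabla^2u\|_2^2=\sum_kk(k-1)\|u_k\|_2^2 .$$
The Ornstein–Uhlenbeck semigroup $P_t$ multiplies $u_k$ by $e^{-kt}$. It satisfies $\nabla P_tu=e^{-t}P_t\nabla u$, and $\operatorname{Ent}(P_th)\le e^{-2t}\operatorname{Ent}(h)$ for $h\ge0$. Also $\|u-\mathbf Eu\|_q\le C\sqrt q\,\|\nabla u\|_q$ for $q\ge2$. See Bakry, Gentil and Ledoux (2014).

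### 6.1 Bounded maps with spread variance

**Lemma 6.1.** *Let $X$ be standard normal. Let $G$ be locally Lipschitz, with $|G|\le1$, $\|DG\|_2<\infty$ and $\mathbf E\,GG^\top\le\lambda I$. Put $p=\mathbf P(G(X)\ne0)$. For $m\ge1$ and $\varepsilon\in(0,1/2]$,*
$$\|G\|_2^2\le\mathbf E\,T_m(DG)+4\varepsilon\|DG\|_2^2+\big(\varepsilon+4\lambda e^{m/\varepsilon^4}\big)p .$$

*Proof.* Set $a=\varepsilon/\sqrt m$, $s=\varepsilon^2$ and $\sigma^2=a^2s=\varepsilon^4/m$.

*Step 1: a convex substitute for the rank.* Let $h_0(x)=x^2$ for $0\le x\le a$ and $h_0(x)=2ax-a^2$ for $x>a$. By von Neumann's trace inequality,
$$h(A):=\sum_jh_0(s_j(A))=\max_{\|W\|\le a}\{2\operatorname{tr}W^\top A-|W|^2\}.$$
Thus $h$ is convex. Since $\log(1+u^2)\le\min(u^2,u)$ for $u\ge0$,
$$a^2\log\det(I+AA^\top/a^2)\le h(A). \tag{6.1}$$
Since $h_0(x)\le\min(x^2,2ax)$, we also have $h(A)\le T_m(A)+2\varepsilon|A|$. The Jacobian $DG$ vanishes almost everywhere on $\{G=0\}$. Hence
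$$\mathbf E\,h(DG)\le\mathbf E\,T_m(DG)+\varepsilon\|DG\|_2^2+\varepsilon p. \tag{6.2}$$

*Step 2: smoothing.* Let $H=P_\varepsilon G$. Then $\mathbf EH=\mathbf EG$, and Jensen's inequality gives
$$|H|\le1,\qquad\mathbf E\,HH^\top\le\lambda I,\qquad\mathbf E\,h(DH)\le\mathbf E\,h(DG).$$
By (F4),
$$\|G\|_2^2\le\|H\|_2^2+2\varepsilon\|DG\|_2^2,\qquad\|D^2H\|_2^2\le\varepsilon^{-1}\|DG\|_2^2. \tag{6.3}$$

*Step 3: a lower bound for the information.* Let $V=H(X)+\sigma\zeta$, with $\zeta$ standard normal and independent of $X$. Let $J=I(X;V)$ be the mutual information. Then
$$J=\frac{\|H\|_2^2}{2\sigma^2}-\operatorname{KL}\big(\mathcal L(V)\,\|\,N(0,\sigma^2I)\big).$$
The divergence is at most the $\chi^2$-divergence, which equals $\mathbf E\exp(H^\top H'/\sigma^2)-1$ for an independent copy $H'$ of $H=H(X)$. We have $e^{\kappa x}\le1+\kappa x+e^\kappa x^2$ for $|x|\le1$ and $\kappa>0$. So the divergence is at most
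$$\sigma^{-2}|\mathbf EG|^2+e^{1/\sigma^2}\,\mathbf E(H^\top H')^2 .$$
The Cauchy–Schwarz inequality gives $|\mathbf EG|^2\le\lambda p$. Also $\mathbf E(H^\top H')^2\le\lambda\|H\|_2^2\le\lambda p$. Therefore
$$\|H\|_2^2\le2\sigma^2J+4\lambda p\,e^{1/\sigma^2}. \tag{6.4}$$

*Step 4: an upper bound for the information.* Write $X=\sqrt{1-s}\,X_0+\sqrt s\,Z$, with $X_0$, $Z$ and $\zeta$ independent standard normal vectors.

Apply the entropy bound in (F4), with $e^{-2t}=1-s$, to the density of $X$ given $V$ with respect to the normal law. This gives $I(X_0;V)\le(1-s)J$. The chain rule gives $J=I(X_0;V)+I(X;V\mid X_0)$. The normal law maximizes entropy for a given covariance, so
$$sJ\le I(X;V\mid X_0)\le\tfrac12\,\mathbf E\log\det(I+\Sigma/\sigma^2),\qquad\Sigma=\operatorname{Cov}(H(X)\mid X_0).$$

For fixed $X_0$, expand $H(X)$ in Hermite polynomials of $Z$. Separating the linear term yields $\Sigma=sAA^\top+S$, where $A=\mathbf E(DH(X)\mid X_0)$. The matrix $S$ is nonnegative, and by (F4)
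$$\operatorname{tr}S\le\tfrac12s^2\,\mathbf E(|D^2H(X)|^2\mid X_0).$$
By concavity of $\log\det$ and (6.1),
$$\log\det(I+\Sigma/\sigma^2)\le h(A)/a^2+\operatorname{tr}S/\sigma^2 .$$
Convexity of $h$ and (6.3) now give
$$2\sigma^2J\le\mathbf E\,h(A)+\tfrac s2\|D^2H\|_2^2\le\mathbf E\,h(DG)+\tfrac\varepsilon2\|DG\|_2^2 .$$
Combining this with (6.2)–(6.4) proves the lemma. □

### 6.2 Proof of Theorem 2.1

Composition with the map $\Psi$ of (F1) does not increase any singular value of the Jacobian. So we may assume that $X$ is standard normal and $F$ is locally Lipschitz. Normalize $\|DF\|_2=1$.

Let $\Pi$ be optimal in (2.1), and put $G=(I-\Pi)(F-\mathbf EF)$. By the Poincaré inequality, the covariance of $F$ has trace at most 1. Hence
$$\|G\|_2^2=\Lambda_K(F)\le1,\qquad\mathbf E\,GG^\top\le K^{-1}I .$$
Also $|DG|\le|DF|$ and $T_m(DG)\le T_m(DF)$.

Choose Lipschitz functions $\chi_0,\chi_1,\dots$ on $[0,\infty)$ with $\sum_j\chi_j^2=1$ and $|\chi_j'|\le C2^{-j}$. Take $\chi_0$ supported in $[0,2]$, and $\chi_j$ supported in $[2^{j-1},2^{j+1}]$ for $j\ge1$. Put $G_j=\chi_j(|G|)G$ and $p_j=\mathbf P(G_j\ne0)$.

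The Jacobian $DG_j$ differs from $\chi_j(|G|)DG$ by a matrix of rank at most one. Consequently,
$$\sum_jT_{m+1}(DG_j)\le T_m(DG),\qquad\sum_j|DG_j|^2\le C|DG|^2 .$$
Moreover, $\sum_j|G_j|^2=|G|^2$ and $\sum_j4^{j+1}p_j\le C(1+\|G\|_2^2)\le C$.

Apply Lemma 6.1 to $2^{-j-1}G_j$, with $m+1$ in place of $m$ and $\lambda=1/K$. Multiplying by $4^{j+1}$ and summing gives
$$\Lambda_K(F)\le\mathbf E\,T_m(DF)+C\varepsilon+CK^{-1}e^{(m+1)/\varepsilon^4}.$$
Take $\varepsilon^4=2(m+1)/\log K$. The last term is then $CK^{-1/2}\le C\varepsilon$. If this $\varepsilon$ exceeds $1/2$, the theorem follows from $\Lambda_K(F)\le1$. □

### 6.3 Proof of Proposition 2.1

The first lemma is due to Hartman and Nirenberg (1959). We include a proof for convenience.

**Lemma 6.2.** *Let $f\in C^2(\mathbb R^d)$ have $\operatorname{rank}\nabla^2f\le M$ everywhere. Then every point is the center of a flat disc of codimension at most $M$ on which $\nabla f$ is constant.*

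*Proof.* Suppose first that the rank is at most $k$ on an open ball $\mathcal B$ and equals $k$ at $x_0\in\mathcal B$. We show that $\nabla f$ is constant on $(x_0+\ker\nabla^2f(x_0))\cap\mathcal B$. This is clear for $k=0$ and $k=d$.

Otherwise take $x_0=0$ and write $x=(z,y)$, with $y$ in the kernel. The block $f_{zz}$ is invertible near 0. So the equation $\nabla_zf(z,y)=p$ has a local $C^1$ solution $z=z(p,y)$ for $p$ near $p_0=\nabla_zf(0)$.

The function $f^*(p,y)=p^\top z(p,y)-f(z(p,y),y)$ has gradient $(z,-\nabla_yf)$, so it is $C^2$. Its $yy$-block equals $f_{yz}f_{zz}^{-1}f_{zy}-f_{yy}$, which is zero by the rank condition. Thus $f^*$ is affine in $y$. It follows that $z(p,y)$ is affine in $y$ and that $\nabla_yf$ depends only on $p$. Hence the level sets of $\nabla f$ are flat near every point of $\mathcal B$ where the rank is $k$.

Extend $z(p,y)$ affinely to all $y$. Since $f_{zy}(0)=0$, we have $z(p_0,y)=0$. Fix $(0,y)\in\mathcal B$, and suppose that the rank is $k$ at $(0,ty)$ for all $0\le t<t_1$, where $t_1\le1$.

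Fix $t<t_1$. For $p$ near $p_0$, the segment $\{(z(p,t'y),t'y):0\le t'\le t\}$ stays in the open set where the rank is $k$. Its initial part lies in a level set, and by local flatness all of it does. So $\nabla_zf(z(p,ty),ty)=p$. Differentiating at $p_0$ gives
$$f_{zz}(0,ty)\,\partial_pz(p_0,ty)=I .$$
Letting $t\to t_1$ shows that the rank is $k$ at $(0,t_1y)$, and therefore near that point. The whole segment from $0$ to $(0,y)$ thus has rank $k$ and constant gradient.

For an arbitrary $x$, let $k$ be the upper limit of the rank at $x$. Choose a ball centered at $x$ on which the rank is at most $k$, and points of rank $k$ tending to $x$. Along a subsequence their kernels converge. The limit gives the required disc. □

Let $Q_tu(x)=\mathbf E\,u(x+\sqrt tZ)$. The next lemma is a maximum principle in the spirit of Li and Yau (1986), with the codimension in place of the dimension.

**Lemma 6.3.** *Let $\Gamma$ be a closed set, each point of which is the center of a flat disc in $\Gamma$ of codimension at most $M$. If a Borel set $S$ satisfies $Q_{t_0}1_S\ge1/2$ on $\Gamma$, then $Q_t1_S\ge\frac12(t_0/t)^{M/2}$ on $\Gamma$ for all $t\ge t_0$.*

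*Proof.* Put $u(x,t)=\log Q_t1_S(x)$. The function $u+|x|^2/(2t)$ is the logarithm of a Laplace transform, so it is convex in $x$. Together with the heat equation, this gives
$$\nabla^2u\ge-I/t,\qquad\partial_tu=\tfrac12(\operatorname{tr}\nabla^2u+|\nabla u|^2).$$
Comparison of the kernels gives $Q_t1_S\ge(t_0/t)^{d/2}Q_{t_0}1_S$. So $u$ is bounded below on $\Gamma\times[t_0,t_1]$ for each $t_1$. For $\eta>0$, the function
$$w=u+\tfrac M2\log(t/t_0)+\eta\{|x|^2+(d+1)t\}$$
therefore attains its minimum on that set.

Suppose the minimum occurs at $t>t_0$, so that $\partial_tw\le0$ there. Along the disc, $\nabla^2u\ge-2\eta I$. In the at most $M$ orthogonal directions, $\nabla^2u\ge-I/t$. Hence $\operatorname{tr}\nabla^2u\ge-2\eta d-M/t$, which gives $\partial_tw\ge\eta$. This is a contradiction.

So the minimum occurs at $t_0$, and $w\ge\log(1/2)$. Let $\eta\to0$. □

We now prove the proposition. By (2.3), $|\nabla^2f|^2\le ML^2$, and the Laplacian $\phi=\operatorname{tr}\nabla^2f$ satisfies $|\phi|\le ML$. The Poincaré inequality gives
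$$\mathbf E|\nabla f(x+\sqrt{t_0}Z)-Q_{t_0}\nabla f(x)|^2\le ML^2t_0 .$$
Also $Q_{t_0}f-f=\frac12\int_0^{t_0}Q_v\phi\,dv$ and $|\nabla Q_v\phi|\le ML/\sqrt v$. Hence $|Q_{t_0}\nabla f-\nabla f|\le ML\sqrt{t_0}$. For every $x$ it follows that
$$\mathbf E|\nabla f(x+\sqrt{t_0}Z)-\nabla f(x)|\le2ML\sqrt{t_0}.$$

Choose $\sqrt{t_0}=r/(4ML)$. Given a value $p$ of the gradient, put $\Gamma=\{\nabla f=p\}$ and $S=\{|\nabla f-p|\le r\}$. By Markov's inequality, $Q_{t_0}1_S\ge1/2$ on $\Gamma$. Lemmas 6.2 and 6.3 complete the proof. □

### 6.4 Proof of Theorem 2.2

Take $L=1$, and let $\mu$ be the law of $X$.

**Lemma 6.4.** *Let $0<\rho\le1$ and $t=4/\rho^2$. If $Q_t1_S\ge q$ on a set $A$, then $\int Q_t1_S\,d\mu\ge\frac14q^{1+\rho}\mu(A)^\rho$.*

*Proof.* Apply Hölder's inequality to the likelihood ratio of $N(x,tI)$ to $N(x',tI)$. This gives the Harnack inequality of Wang (1997),
$$\{Q_t1_S(x)\}^{1+\rho}\le Q_t1_S(x')\exp\{|x-x'|^2/(\rho t)\}.$$
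By (F3), the points $x'$ with $\operatorname{dist}(x',A)^2<4\log(2/\mu(A))$ have measure at least $1/2$. At these points, $Q_t1_S(x')\ge q^{1+\rho}(\mu(A)/2)^\rho$. □

**Lemma 6.5.** *Let $k\ge1$ be an integer. Suppose that a Borel set $A$ satisfies $\mu(A\cap\{|\nabla f-p|\le\delta\})\le e^{-k}$ for every $p$. Then $\mu(A)\le C_Mk^{2M}\delta^{-M}e^{-k}$.*

*Proof.* We use the random partition of Datar, Immorlica, Indyk and Mirrokni (2004). Let $g_1,\dots,g_k$ be standard normal vectors and $U_1,\dots,U_k$ uniform on $[0,1]$, all independent. Partition $\mathbb R^d$ into cells according to the integers
$$\lfloor2g_i^\top\nabla f(x)/\delta+U_i\rfloor,\qquad i=1,\dots,k .$$
Write $S(x)$ for the cell of $x$.

If two gradients are at distance $v$, then each integer differs with probability at most $2v/\delta$. It agrees with probability at most $\delta/(2\sqrt{2\pi}\,v)$. Two points are therefore separated with probability at most $1/8$ if $v\le r:=\delta/(16k)$. They share a cell with probability at most $e^{-k}$ if $v>\delta$.

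Set $\rho=1/k$, $t=4k^2$ and $q=\frac14\{\delta/(128Mk^2)\}^M$. Fix $x$. By Proposition 2.1, the law $N(x,tI)$ gives mass at least $2q$ to $\{|\nabla f-\nabla f(x)|\le r\}$. The expected fraction of this mass outside $S(x)$ is at most $1/8$. Also $\mathbf E\,\mu(A\cap S(x))\le2e^{-k}$. By Markov's inequality, each of the events
$$Q_t1_{S(x)}(x)\ge q,\qquad\mu(A\cap S(x))\le8e^{-k}$$
has probability at least $3/4$. By Fubini's theorem, there is a partition for which both hold on a set $A'\subseteq A$ with $\mu(A')\ge\mu(A)/2$.

For a cell $S$ of this partition, put $a_S=\mu(A'\cap S)$, so that $a_S\le8e^{-k}$. The cells are disjoint, so $\sum_S\int Q_t1_S\,d\mu=1$. Lemma 6.4 gives $\sum_Sa_S^\rho\le4q^{-1-\rho}$. Therefore
$$\mu(A)\le2\sum_Sa_S\le8\,(8e^{-k})^{1-\rho}q^{-1-\rho}.$$
If $q\ge e^{-k}$, then $q^{-\rho}\le e$, and we obtain $\mu(A)\le64e^2\,e^{-k}/q$. If $q<e^{-k}$, this last bound is trivial. □

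We choose the vectors $p_j$ in stages, starting with $A=\mathbb R^d$. At stage $k$, as long as some $p$ violates the hypothesis of Lemma 6.5, select it and remove $\{|\nabla f-p|\le\delta\}$ from $A$.

Stage 1 selects at most two vectors. For $k\ge2$, each selection removes mass greater than $e^{-k}$. By the lemma for $k-1$, stage $k$ therefore selects at most $C_Mk^{2M}\delta^{-M}$ vectors.

Stop after stage $\lceil(M+5)\log(1/\delta)\rceil$. The number of vectors is as stated, and the remaining set has $\mu(A)\le C_M\delta^4$. Add the vector $\mathbf E\nabla f(X)$.

The function $u=|\nabla f-\mathbf E\nabla f|$ is 1-Lipschitz. The Poincaré inequality gives $\mathbf Eu^2\le M$ and $\operatorname{Var}(u^2)\le4M$. Hence $\mathbf E\,u^21_A\le C_M\delta^2$. Outside $A$ the distance to the selected vectors is at most $\delta$, which proves the first claim. The second follows by projecting onto their span in (2.1). □

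### 6.5 Proof of Theorem 3.1

Let $\omega(b)$ be the supremum over the class of
$$\mathbf E\,f^2(X)1\{|f(X)|>b\}+\mathbf E\,Y^21\{|Y|>b\}.$$
The function $\bar f=\mathbf E([Y]_b\mid X)$ satisfies $\|\bar f-f\|_2^2\le\omega(b)$. The logarithmic Sobolev inequality for $(X,\xi)$ shows that
$$\omega(b)\le C/\log b\qquad\text{on }\mathcal F(m,\tau),\text{ for }b\ge2. \tag{6.5}$$
Take $b=e^{1/\varepsilon}$.

Apply Theorem 2.1 to $\nabla f$, and add $\mathbf E\nabla f$ to the resulting subspace. This gives $K=K(m,\varepsilon)$ and a projection $\Pi$ of rank at most $K$ with
$$\|(I-\Pi)\nabla f\|_2^2\le\tau+\varepsilon,\qquad K\le\exp(Cm/\varepsilon^4). \tag{6.6}$$
Write $\Pi=B^\top B$, where the nonzero rows of $B$ are orthonormal, and put $v=-B\,\mathbf EX$. Since $\mathbf E|BX+v|^2\le K$, we can choose $R=R(m,\varepsilon)$ so that $BX+v$ leaves $[-R,R]^K$ with probability at most $\varepsilon/b^2$. Use a grid whose cells have diameter at most $\sqrt\varepsilon$.

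Condition on $BX+v$ lying in a cell with center $u_0$. Multiply the conditional density by $\exp\{-|Bx+v-u_0|^2/(2\varepsilon)\}$, a factor between $e^{-1/2}$ and 1. After normalization, (F2) applies with $A=I+\Pi/\varepsilon$. The original conditional variance of $[f]_b$ is therefore at most $e^{1/2}$ times the conditional mean of
$$\varepsilon|\Pi\nabla f|^2+|(I-\Pi)\nabla f|^2 .$$
Round the cell means toward zero to multiples of $\sqrt\varepsilon$. This gives $g\in\mathcal G$ with $\|g-f\|_2^2\le C(\tau+\varepsilon)$.

The numbers of cells, grid hyperplanes and link values depend only on $m$ and $\varepsilon$. By Sauer's lemma for half-spaces, $\mathcal G$ takes at most $\exp\{C_{m,\varepsilon}\,d\log(en/d)\}$ distinct value vectors on $n>d$ points. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathbf E\|\widehat f-\bar f\|_2^2\le\inf_{g\in\mathcal G}\|g-\bar f\|_2^2+C_{m,\varepsilon}\sqrt{(d/n)\log(en/d)} .$$
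The last term is at most $\varepsilon$ once $n/d\ge\alpha(m,\varepsilon)$. □

### 6.6 Proof of Theorem 3.2

For least squares over a finite family, with responses and candidates bounded by $b$, the expected excess risk is at most twice the best one plus $Cb^2(1+\log|\mathcal G|)/n$ (Györfi, Kohler, Krzyżak and Walk, 2002, Theorem 7.1). The net estimator therefore satisfies
$$\mathbf E\|\widehat f-f\|_2^2\le C\{\eta^2+\omega(b)+b^2(1+\log|\mathcal G|)/n\}. \tag{6.7}$$
We also use the volume bound: the $k\times d$ matrices with orthonormal rows have a $\beta$-net in operator norm of size at most $(3/\beta)^{kd}$, for $\beta\le1$.

**Part (i).** Fix $\varepsilon\in(0,1/2]$, take $\Pi$ from (6.6), and let $k\le K$ be its rank. The conditional Poincaré inequality gives $\|f-\mathbf E(f\mid\Pi X)\|_2^2\le\tau+\varepsilon$.

Truncate the Hermite expansion of $\mathbf E(f\mid\Pi X)$ at degree $D=\lceil1/\varepsilon\rceil$. By (F4), this costs at most $2\varepsilon$ in squared norm. The result has the form $P(Bx)$, where $B$ has $k$ orthonormal rows. The polynomial $P$ lies in the unit ball of a Euclidean space of dimension at most $(K+1)^D$.

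On Hermite tensors of degree $j$, the substitution $u=Bx$ acts as the $j$th tensor power of $B^\top$. Hence $\|P(B\,\cdot)-P(B'\,\cdot)\|_2\le D\|B-B'\|$. Discretizing $P$ and $B$ shows that, for $\eta^2=C(\tau+\varepsilon)$,
$$\log|\mathcal G|\le C\{dK+(K+1)^D\}\log(1/\varepsilon).$$

With $b=e^{1/\varepsilon}$, (6.5) and (6.7) bound the risk by $C(\tau+\varepsilon)+(d/n)\exp(C_1m/\varepsilon^5)$. Choose $\varepsilon^5=2C_1m/\log(n/d)$. If this $\varepsilon$ exceeds $1/2$, the claim follows from $\|\widehat f-f\|_2\le2$.

**Part (ii).** Here all constants may depend on $M$. Put $\ell=\log(e/\delta)$ and $K=\lceil C\delta^{-M}\ell^{2M+1}\rceil$. Theorem 2.2 gives a projection $\Pi=B^\top B$ of rank $k\le K$ with $\|(I-\Pi)\nabla f\|_2\le C\delta$.

The vectors $\Pi X$ and $(I-\Pi)X$ are independent. By the conditional Poincaré inequality and averaging, there is a fixed $z$ such that
$$g(u)=f(B^\top u+z)\qquad\text{satisfies}\qquad\|f-g(B\,\cdot)\|_2\le C\delta .$$

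The function $g$ satisfies (2.3) on $\mathbb R^k$ and has bounded $L^2$ norm. So $|Q_1g(0)|$ and $|Q_1\nabla g(0)|$ are bounded. The heat equation estimates of Section 6.3 then give $|g(0)|+|\nabla g(0)|\le C$. Hence
$$|\nabla g(u)|\le C+|u|,\qquad|g(u)|\le C(1+|u|^2).$$
In particular, $\|g(B\,\cdot)-g(B'\,\cdot)\|_2\le CK\|B-B'\|$. Discretizing $B$ thus contributes at most $CdK\ell$ to the entropy.

It remains to count the functions $g$. Let $\mathcal D$ be the $\ell_1$-ball of radius $R=CK$ in $\mathbb R^k$. Its complement has Gaussian measure at most $e^{-K}$, so it contributes at most $C\delta$ to the norm of $g$. The ball $\mathcal D$ is a union of simplices with vertices among $0$ and the points $\pm Re_i$.

The difference $w$ of two functions $g$ has a Hessian of rank at most $2M$. On a face of dimension greater than $2M$, the maximum of $w$ is attained on the relative boundary. Otherwise $w+\beta|u|^2$ would have an interior maximum for some small $\beta>0$, and there the restricted Hessian of $w$ would be negative definite. The same applies to $-w$. So $\max_{\mathcal D}|w|$ is attained on a face of dimension at most $2M$.

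There are at most $(2K+1)^{2M+1}$ such faces. After rescaling a face to unit size, $g$ has $C^2$ norm at most $CR^2$. A $C^2$ ball of radius $A$ in $j$ variables has sup-norm $\delta$-entropy at most $C_j(A/\delta)^{j/2}$ (Kolmogorov and Tikhomirov, 1959). For $\eta=C\delta$ we conclude that
$$\log|\mathcal G|\le CdK\ell+CK^{4M+1}\delta^{-M}.$$

Finally, $|\nabla f|$ is 1-Lipschitz and has bounded $L^2$ norm. Applying the moment inequality in (F4) twice gives $\|f\|_q\le Cq$. Hence $\omega(b)\le\delta^2$ for $b=C\ell$. Substitution in (6.7) proves the claim. □

### 6.7 Proof of Theorem 3.3

The Kullback–Leibler divergence between the sample laws for $f$ and $f'$ is $n\|f-f'\|_2^2/2$. Assouad's lemma (Tsybakov, 2009) therefore has the following consequence. If a class contains all sums $\sum_j\pm\phi_j$ of orthogonal functions of equal norm, with $\|\phi_j\|_2^2\le1/n$, then $R_n\ge c\sum_j\|\phi_j\|_2^2$.

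**Parts (i) and (ii).** For (i), take multiples of the coordinate functions.

For (ii), take the $D\ge d^k/k!$ Hermite basis polynomials of degree $k$. Scale them so that $\sum_j\|\phi_j\|_2^2=\min(\tau/k^2,D/n)$. By (F4), every signed sum has $\|\nabla^2f\|_2^2\le\tau$, so it belongs to the class.

**Part (iii).** Let $N=\lfloor n/(2d)\rfloor$, so that $4\le N\le d/2$. Write $x=(u,y)$, with $u\in\mathbb R^N$ and $y\in\mathbb R^{d'}$, where $d'=d-N$.

Choose $r$ with $\mathbf P(|u_1|>r)=1/N$. Then $1\le r^2\le2\log N$. For a fixed smooth bump $\chi$ on $[0,1]$, put
$$\psi(v)=a\operatorname{sign}(v)\,\chi\big(r(|v|-r)\big),\qquad\phi_{ji}(x)=\psi(u_j)\,y_i/\sqrt{d'} .$$
These functions are orthogonal. Their squared norms are of order $a^2/(Nd')$, and $Nd'\ge n/8$.

A signed sum equals $\sum_j\psi(u_j)\nu_j^\top y$ with unit vectors $\nu_j$. The sum of the singular values of its Hessian is at most
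$$Car^2\sum_j1\{|u_j|>r\}\,(1+|\nu_j^\top y|).$$
The number of indices with $|u_j|>r$ has second moment at most 2, so this expression has $L^2$ norm at most $Car^2$. With $a=c/r^2$, all signed sums lie in $\mathcal S(1)$. Assouad's lemma gives $R_n\ge ca^2$.

**Part (iv).** For $M=1$, use (i). Otherwise write $x=(u,y)$ with $u\in\mathbb R^{M-1}$, and let $J=\lceil(n/d)^{1/(M+3)}\rceil$. Divide $[0,1]^{M-1}$ into $J^{M-1}$ equal cubes. In cube $j$ place a rescaled smooth bump $\chi_j$ of height $J^{-2}$. For unit vectors $\nu_j$ and small $a=a(M)$, the function
$$f_\nu(x)=a\sum_j\chi_j(u)\sin(\nu_j^\top y)$$
belongs to $\mathcal R(M)$.

Take the $\nu_j$ from a set of at least $\max(2,e^{c_Md})$ unit vectors with pairwise inner products at most $1/2$. The Gilbert–Varshamov bound provides $\exp(c_MdJ^{M-1})$ assignments, any two of which differ in at least a quarter of the cubes.

We have $\mathbf E\sin(\nu^\top y)\sin(\nu'^\top y)=e^{-1}\sinh(\nu^\top\nu')$. So the corresponding functions have squared norms and squared pairwise distances of order $a^2J^{-4}$. Their divergences from $f=0$ are at most $C_Ma^2nJ^{-4}\le C_Ma^2dJ^{M-1}$. For small $a$, Theorem 2.5 of Tsybakov (2009) gives $R_n\ge c_MJ^{-4}$. □

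### 6.8 Proof of Theorem 4.1

Let $w=\widehat f-f$. Since $k\le1+\sqrt{k(k-1)}$, (F4) and the Cauchy–Schwarz inequality give
$$\|\nabla w\|_2^2\le\|w\|_2^2+\|w\|_2\|\nabla^2w\|_2 .$$
Both $f$ and $\widehat f$ belong to the class. So $\|w\|_2\le2$, and $\|\nabla^2w\|_2$ is at most $2$ in case (i) and $2\sqrt M$ in case (ii). Taking expectations proves the first claim.

By (2.1), $F\mapsto\Lambda_K(F)^{1/2}$ is 1-Lipschitz in $\|\cdot\|_2$. Therefore
$$\|(I-\widehat\Pi_K)(\nabla f-\widehat\theta)\|_2\le\Delta+\Lambda_K(\nabla\widehat f)^{1/2}\le2\Delta+\Lambda_K(\nabla f)^{1/2}.\qquad\square$$
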